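# Can averaging rescue simplicial interpolation? Exact rates for ensembles of triangulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Simplicial interpolation* triangulates the training inputs and interpolates the labels linearly on each simplex. It is a founding example in the theory of interpolating predictors, yet it is inconsistent in every fixed dimension. We ask whether averaging several triangulations of the same sample, which preserves the exact fit, removes this defect. We average Delaunay triangulations computed after stretching space in a random direction, and prove that this ensemble is consistent for every input density in dimension $d\ge2$. We then determine the best interior risk that any label-independent ensemble of $M$ triangulations can attain for $\beta$-Hölder regression, $\beta\le2$. Its order is constant for $d=1$, $1/M+(\log n/n)^{\beta/(\beta+1)}$ for $d=2$, and $1/M+n^{-2\beta/(2\beta+d)}$ for $d\ge3$. Averaging alone therefore makes simplicial interpolation minimax optimal exactly when $d\ge3$.

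## 1 INTRODUCTION

Predictors that fit noisy training labels exactly can generalize well, as is routinely observed with boosting, random forests and neural networks (Wyner et al., 2017; Belkin, 2021). We study this phenomenon in nonparametric regression in fixed dimension. Two mechanisms have been proposed in this setting: singular weights and averaging.

The first mechanism modifies a classical smoother so that the weight of an observation blows up near its own location. The resulting estimators interpolate and can be minimax optimal (Belkin et al., 2019). However, their spikes are inserted by hand.

The second mechanism starts from a rule that interpolates by construction and averages many randomized copies of it. Wyner et al. (2017) argue that the average is smooth away from the data and has narrow spikes at the training points, and that this explains the success of interpolating ensembles. The theoretical support is limited. When every member fits the full sample, the convergence rates that we know of are logarithmic in the sample size (Arnould et al., 2023).

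Simplicial interpolation is a natural test case for the second mechanism. Belkin et al. (2018) showed that its asymptotic excess risk is at most $2/(d+2)$ times the noise variance, and turned to singular weights to obtain consistency. In dimension $d\ge2$ a sample has many triangulations, and any average of their interpolants still fits every label. Whether such an average can be consistent, and at what rate, has to our knowledge remained open.

**Contributions.** We settle this question for triangulations built without looking at the labels.

- We introduce an ensemble of randomly stretched Delaunay triangulations, with no subsampling and no reweighting. For $d\ge2$ and every input density, its excess risk with $M$ members tends to $2/((d+2)M)$ times the mean noise variance. For $d\ge3$, it attains the minimax rate over Hölder classes of order $\beta\le2$ (Section 3).
- We prove matching lower bounds for all ensembles of triangulations, in every dimension and for every ensemble size. In the plane, a logarithmic loss is unavoidable (Section 4).

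The rates concern an interior region of the unit cube. They extend to the whole cube when $2\beta<d$.

## 2 RELATED WORKS

The closest work is Belkin et al. (2018). Their bound $2/(d+2)$ concerns one Delaunay triangulation, uniform inputs on a polytope and a smooth regression function. Shekkizhar and Ortega (2020) study a related interpolation rule on polytopes. Liu and Yin (2020) combine Delaunay learners through resampling, which gives up the exact fit.

Singular weights go back, in statistics, to the Hilbert kernel estimate of Devroye et al. (1998). Optimal rates were obtained for weighted nearest neighbors (Belkin et al., 2018; Xing et al., 2022), Nadaraya–Watson estimators (Belkin et al., 2019) and local polynomials (Chhor et al., 2024). The existence of optimal interpolating estimators is thus known. Our subject is whether averaging inconsistent interpolants produces one.

Ensembles of perfectly fitting trees were proposed by Cutler and Zhao (2001). Lin and Jeon (2006) show that fully grown forests with axis-parallel, label-independent splits have variance at least of order $(\log n)^{-(d-1)}$. Arnould et al. (2023) prove that interpolating median forests are consistent, with a logarithmic rate. The bagged nearest neighbor rule attains optimal rates (Biau et al., 2010), but it relies on small subsamples and does not interpolate.

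Some of our tools come from elsewhere. Blaser and Fryzlewicz (2016) diversify ensembles by random rotations of the inputs. Our variance bound counts the overlaps of thin sets with different orientations, as in the Kakeya estimate of Córdoba (1977). Our planar lower bound uses the count of crossing-free graphs due to Ajtai et al. (1982).

## 3 A STUDY OF STRETCHED DELAUNAY ENSEMBLES

**Notations.** The Euclidean norm is $\|\cdot\|$, its open balls are $B(x,r)$, and $\mathrm{Vol}$ is Lebesgue measure. The unit ball has volume $V_d$. The positive constants $c$ and $C$ may change from line to line. They depend only on $d$ and on the parameters of Assumption 3.2, as does the meaning of "$n$ large enough".

### 3.1 The algorithm

Let $(X_1,Y_1),\dots,(X_n,Y_n)$, with $n\ge d+1$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. The law $\mu$ of $X$ has a density $f$. Put $\eta(x)=\mathbb E[Y\mid X=x]$ and $\sigma^2(x)=\mathrm{Var}(Y\mid X=x)$.

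A *triangulation* $T$ is a simplicial complex whose vertex set is exactly $\{X_1,\dots,X_n\}$ and whose union is the convex hull $\mathcal C_n$ of these points. For $x\in\mathcal C_n$, let $W_i^T(x)$ be the barycentric coordinate of $x$ attached to $X_i$ in a simplex containing $x$. It is zero if $X_i$ is not a vertex of that simplex. Thus
$$W_i^T(x)\ge0,\qquad \sum_iW_i^T(x)=1,\qquad \sum_iW_i^T(x)X_i=x. \tag{1}$$
Outside $\mathcal C_n$, all weights are zero.

A *simplicial ensemble of size $M$* is an estimator
$$\hat\eta(x)=\sum_{i=1}^n\bar W_i(x)Y_i,\qquad \bar W_i=\sum_{m=1}^Mp_mW_i^{T_m}.$$
The triangulations $T_m$ and the probability vector $(p_m)$ are measurable functions of $X_1,\dots,X_n$ and of independent randomness. Every member, and hence the ensemble, fits all the labels.

Fix $k\ge1$. For a unit vector $u$, stretching space by the factor $k$ along $u$ gives the norm
$$\|z\|_u^2=\|z\|^2+(k^2-1)\langle u,z\rangle^2 .$$
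The Delaunay triangulation for this norm consists of the simplices whose open circumscribed $\|\cdot\|_u$-ball contains no sample point. It is almost surely unique, and we write $W_i^u$ for its weights. For $x\in\mathcal C_n$, they solve the linear program (Rajan, 1994)
$$\min\Big\{\sum_iw_i\|X_i-x\|_u^2\ :\ w_i\ge0,\ \sum_iw_i=1,\ \sum_iw_iX_i=x\Big\}. \tag{2}$$
Indeed, let $o$ be the circumcenter of a Delaunay simplex containing $x$. The objective equals $\sum_iw_i\|X_i-o\|_u^2-\|x-o\|_u^2$, and the vertices of that simplex are the sample points closest to $o$.

> **Algorithm 1: Stretched Delaunay ensemble**
>
> **Require:** training sample, stretch $k$, ensemble size $M$.
>
> 1. Draw independent uniform unit vectors $U_1,\dots,U_M$, shared by all queries.
> 2. Given a query $x\in\mathcal C_n$, solve (2) with $u=U_m$ for each $m$.
> 3. **Return** $\hat\eta_{k,M}(x)=\frac1M\sum_m\sum_iW_i^{U_m}(x)Y_i$, or $0$ if $x\notin\mathcal C_n$.

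### 3.2 Theoretical results on the ensemble

Throughout this subsection, $d\ge2$. The stretch $k$ turns out to play the role of a number of neighbors. Our first result requires no smoothness.

**Theorem 3.1.** *Let $f$ be any density on $\mathbb R^d$ and assume $|Y|\le1$. If $k\to\infty$ and $k/n\to0$, then, for any sequence of ensemble sizes $M$,*
$$\mathbb E\big(\hat\eta_{k,M}(X)-\eta(X)\big)^2=\frac{2}{(d+2)M}\,\mathbb E\sigma^2(X)+o(1).$$

Appendix A.2 gives the proof. The ensemble is consistent as soon as $M\to\infty$, and for binary labels so is its plug-in classifier. When $M=1$, the proof does not use $k\to\infty$. Taking $k=1$ then shows that the upper bound of Belkin et al. (2018) is the exact limit under every density.

To obtain rates, we use the following standard model.

**Assumption 3.2.** Fix $\beta\in(0,2]$ and $0<f_{\min}\le1\le f_{\max}$. The density $f$ is supported on $[0,1]^d$, where $f_{\min}\le f\le f_{\max}$, $|\eta|\le1$ and $\sigma^2\le1$. For all $x,y\in[0,1]^d$,

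- if $\beta\le1$, then $|\eta(y)-\eta(x)|\le\|y-x\|^\beta$;
- if $\beta>1$, then $\eta$ is differentiable and $|\eta(y)-\eta(x)-\langle\nabla\eta(x),y-x\rangle|\le\|y-x\|^\beta$.

Define
$$h=(k/n)^{1/d},\qquad v(k)=\begin{cases}\log(ek)/k&\text{if }d=2,\\ 1/k&\text{if }d\ge3.\end{cases}$$

**Theorem 3.3.** *Under Assumption 3.2, for $1\le k\le n$ and every $x$ such that $B(x,h\log n)\subset[0,1]^d$,*
$$\mathbb E\big(\hat\eta_{k,M}(x)-\eta(x)\big)^2\le C\big(h^{2\beta}+v(k)\big)+\frac1M .$$

The proof is in Appendix A.3 and follows a simple picture. The simplex containing $x$ typically lies in a flat ellipsoid of width of order $h$ and thickness of order $h/k$. A point at distance $r\le h$ from $x$ belongs to this ellipsoid for a fraction of order $\min\{1,h/(kr)\}$ of the orientations. Averaging therefore creates a kernel with a $1/r$ singularity. Its square is integrable near the origin when $d\ge3$ and diverges logarithmically when $d=2$.

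Write $\mathcal R_A(\hat\eta)=\mathbb E\int_A(\hat\eta-\eta)^2\,d\mu$ and $Q=[1/4,3/4]^d$, and let
$$\psi_n=\begin{cases}1&\text{if }d=1,\\ (\log n/n)^{\beta/(\beta+1)}&\text{if }d=2,\\ n^{-2\beta/(2\beta+d)}&\text{if }d\ge3.\end{cases}$$

**Corollary 3.4.** *Under Assumption 3.2, with $k=n\psi_n^{d/(2\beta)}$ and $n$ large enough,*
$$\mathcal R_Q(\hat\eta_{k,M})\le C\psi_n+1/M .$$

Indeed, this choice gives $h^{2\beta}=\psi_n$, $v(k)\le C\psi_n$ and $h\log n\to0$. For $d\ge3$ and $M\ge1/\psi_n$, the bound is the minimax rate over all estimators (Stone, 1982). The density need not be smooth, even when $\beta>1$.

Near the boundary of the support, Delaunay simplices become long and Theorem 3.3 no longer applies. The next result controls their contribution.

**Theorem 3.5.** *In the setting of Corollary 3.4, if $2\beta<d$, then*
$$\mathcal R_{[0,1]^d}(\hat\eta_{k,M})\le C\psi_n+1/M .$$

We prove this in Appendix A.4. The condition covers Lipschitz functions for all $d\ge3$, and every $\beta\le2$ for $d\ge5$.

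## 4 ARBITRARY ENSEMBLES OF TRIANGULATIONS

Algorithm 1 uses a small family of triangulations. No other choice improves its rate.

**Theorem 4.1.** *Let $d\ge1$. Let $X$ be uniform on $[0,1]^d$, and let $Y-\eta(X)$ be standard normal and independent of $X$. For $n$ large enough, every $M$, and every simplicial ensemble $\hat\eta$ of size $M$,*
$$\sup_\eta\mathcal R_Q(\hat\eta)\ge c\,(\psi_n+1/M),$$
*where $\eta$ ranges over the functions allowed by Assumption 3.2.*

Appendix A.5 contains the proof. The main case is $d=2$, where we must exclude triangulations that hide most observations in triangles of negligible area. We show that, with high probability, every triangulation of a random planar sample has few such triangles. A triangle of non-negligible area spreads the weight of one of its vertices over a long strip. Averaging can rotate these strips but cannot cancel them, and this forces the logarithm.

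For $d=1$, every ensemble has bounded risk under Assumption 3.2. Combining the upper and lower bounds thus gives the following.

**Corollary 4.2.** *For every $d\ge1$ and $\beta\in(0,2]$, uniformly in $M$ and for $n$ large enough,*
$$\inf_{\hat\eta}\ \sup\ \mathcal R_Q(\hat\eta)\asymp\psi_n+1/M .$$
*The infimum is over simplicial ensembles of size $M$, and the supremum is over distributions satisfying Assumption 3.2. If $2\beta<d$, the same holds with $[0,1]^d$ in place of $Q$.*

In particular, an ensemble size of order $1/\psi_n$ is necessary and sufficient to reach the best rate. Smoothness beyond $\beta=2$ does not help, because the lower bound for $\beta=2$ already holds for one quadratic polynomial (Appendix A.5).

## 5 CONCLUSION AND PERSPECTIVES

We determined how much averaging can improve simplicial interpolation. It has no effect on the line, reaches the minimax rate up to an unavoidable logarithmic factor in the plane, and reaches it exactly from dimension three onward. This gives a rigorous and rate-optimal instance of the averaging mechanism proposed by Wyner et al. (2017).

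Several questions remain. Our lower bounds do not cover triangulations selected with the labels. When $2\beta\ge d$, which requires $d\le4$, our optimal rates for $d\ge2$ are proved only in the interior. Finally, our choice of $k$ depends on $\beta$, and we have not tracked how the constants depend on $d$.

# Supplementary Materials

## A MAIN PROOFS

The proofs rely on four lemmas, which are stated and proved in Appendix B.

### A.1 A risk decomposition

Let $U,U'$ be independent uniform unit vectors, independent of the data. Put $E_u(r)=\{z:\|z\|_u\le r\}$. Then
$$\|z\|_u\ge\max\{\|z\|,\,k|\langle u,z\rangle|\},\qquad n\,\mathrm{Vol}(E_u(th))=V_dt^d. \tag{3}$$
Define the bias and the rescaled radius of one member, and the overlap of two members, by
$$b_u(x)=\sum_iW_i^u(x)\eta(X_i)-\eta(x),$$
$$R_u(x)=h^{-1}\max\{\|X_i-x\|_u:W_i^u(x)>0\},\qquad \Omega(x)=\sum_iW_i^U(x)W_i^{U'}(x).$$
We set $R_u(x)=\infty$ outside $\mathcal C_n$. Note that $0\le\Omega\le1$ and, when $|\eta|\le1$, that $|b_u|\le2$.

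Conditioning on the inputs and the directions gives
$$\begin{aligned}\mathbb E(\hat\eta_{k,M}(x)-\eta(x))^2={}&\mathbb E\Big(\frac1M\sum_mb_{U_m}(x)\Big)^2+\frac1M\,\mathbb E\sum_iW_i^U(x)^2\sigma^2(X_i)\\&+\Big(1-\frac1M\Big)\mathbb E\sum_iW_i^U(x)W_i^{U'}(x)\sigma^2(X_i).\end{aligned}\tag{4}$$
When $\sigma^2\le1$, Jensen's inequality yields
$$\mathbb E(\hat\eta_{k,M}(x)-\eta(x))^2\le\mathbb E\,b_U(x)^2+\mathbb E\,\Omega(x)+1/M. \tag{5}$$
Under Assumption 3.2, the last identity in (1) cancels the linear term of $\eta$ when $\beta>1$. Hence, for all $\beta\le 2$ and $x\in\mathcal C_n$,
$$|b_u(x)|\le\sum_iW_i^u(x)\|X_i-x\|^\beta. \tag{6}$$

### A.2 Proof of Theorem 3.1

**Localization.** Fix $t\ge1$ and set
$$\omega(x,u)=n\sum_{g\in\{f,\,f\eta,\,f\sigma^2\}}\int_{E_u(th)}|g(x+z)-g(x)|\,dz .$$
By (3) and the continuity of translations in $L^1$,
$$\sup_u\int\omega(x,u)\,dx\le V_dt^d\sum_g\sup_{\|z\|\le th}\|g(\cdot+z)-g\|_{L^1}\to0 .$$
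For all $K,\epsilon>0$,
$$\mathbb P(\omega(X,U)>\epsilon)\le\mathbb P(f(X)>K)+\frac K\epsilon\sup_u\int\omega(x,u)\,dx,$$
so $\omega(X,U)\to0$ in probability.

The sets of Lemma B.1 with $r=th$ satisfy $n\mu(A_j)\ge ct^df(x)-\omega(x,u)$. Therefore
$$\mathbb P(R_U(X)\ge t\mid X,U)\le\min\{1,\,Je^{\omega(X,U)-ct^df(X)}\}.$$
It follows that
$$\limsup_n\mathbb P(R_U(X)\ge t)\le J\,\mathbb Ee^{-ct^df(X)}. \tag{7}$$
The right side tends to zero as $t\to\infty$, since $f(X)>0$ almost surely. In each step below, we let $n\to\infty$ and then $t\to\infty$.

**First term of (4).** Let $D$ be the sum of $|\eta(X_i)-\eta(X)|+|\sigma^2(X_i)-\sigma^2(X)|$ over the indices with $X_i-X\in E_U(th)$. We have
$$f(y)|\eta(y)-\eta(x)|\le|(f\eta)(y)-(f\eta)(x)|+|f(y)-f(x)|,$$
and likewise for $\sigma^2$. Thus $\mathbb E[D\mid X,U]\le2\omega(X,U)$, and $D\to0$ in probability.

On $\{R_U(X)<t\}$, both $|b_U(X)|$ and $|\sum_iW_i^U(X)^2(\sigma^2(X_i)-\sigma^2(X))|$ are at most $D$. These two variables are bounded, so (7) shows that they tend to zero in $L^2$. The first term of (4) therefore vanishes in the limit. Moreover, we may replace $\sigma^2(X_i)$ by $\sigma^2(X)$ in the second term.

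**Second term.** Put $\Phi(x)=\sum_iW_i^U(x)^2-2/(d+2)$, so that $|\Phi|\le1$. Each barycentric coordinate of a uniform point in a simplex has second moment $2/((d+1)(d+2))$, as used by Belkin et al. (2018). Hence $\Phi$ has Lebesgue integral zero on every simplex.

Let $\Sigma$ be the union of the simplices of Euclidean diameter at most $2th$. Then $\mathbb E\mu(\Sigma^c)\le\mathbb P(R_U(X)\ge t)$. For any continuous, compactly supported $g$,
$$\Big|\int\Phi\sigma^2f\Big|\le\mu(\Sigma^c)+\|\sigma^2f-g\|_{L^1}+\Big|\int_\Sigma\Phi g\Big|.$$
Subtracting a value of $g$ on each simplex bounds the last term by
$$\sup_{\|x-y\|\le2th}|g(x)-g(y)|\cdot\mathrm{Vol}\big(\mathrm{supp}(g)+B(0,3th)\big)\to0 .$$
Letting $g$ approach $\sigma^2f$ in $L^1$, we get $\mathbb E[\Phi(X)\sigma^2(X)]\to0$. The second term of (4) is thus $\frac{2}{(d+2)M}\mathbb E\sigma^2(X)+o(1)$.

**Third term.** If $R_U(X)<t$, $R_{U'}(X)<t$ and $\Omega(X)>0$, then some $X_i-X$ lies in $E_U(th)\cap E_{U'}(th)$. Given $(X,U,U')$, this last event has probability at most
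$$\omega(X,U)+f(X)\,n\,\mathrm{Vol}\big(E_U(th)\cap E_{U'}(th)\big).$$
This bound tends to zero in probability by Lemma B.2, because $v(k)\to0$. With (7), we obtain $\mathbb E\,\Omega(X)\to0$. ∎

### A.3 Proof of Theorem 3.3

For $0<t\le\log n$, the sets of Lemma B.1 with $r=th$ lie in the cube and have $\mu$-measure at least $ct^d/n$. For every $u$, therefore,
$$\mathbb P(\text{some }A_j\text{ contains none of }X_2,\dots,X_n)\le Je^{-ct^d}. \tag{8}$$
Since $d\ge2$, we also have $e^{-c(\log n)^d}\le Cn^{-3}$.

**Bias.** By (8) and Lemma B.1, $\mathbb P(R_U(x)\ge t)\le Je^{-ct^d}$ for $t\le\log n$. Using (6),
$$\mathbb E\,b_U(x)^2\le h^{2\beta}\,\mathbb E\big[R_U(x)^{2\beta}\mathbf 1_{R_U(x)<\log n}\big]+Cn^{-3}\le Ch^{2\beta}+Cn^{-3}.$$

**Overlap.** By symmetry, $\mathbb E\,\Omega(x)=n\,\mathbb E[W_1^U(x)W_1^{U'}(x)]$. Condition on $U$, $U'$ and $X_1=x+z$, and put $t=\max\{\|z\|_U,\|z\|_{U'}\}/h$.

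Apply Lemma B.1 to the direction attaining this maximum, with $r=h\min\{t,\log n\}$. If every $A_j$ contains one of $X_2,\dots,X_n$, then $X_1$ has weight zero for that direction. By (8), the conditional expectation of $W_1^U(x)W_1^{U'}(x)$ is at most
$$Cn^{-3}+Je^{-ct^d}\le Cn^{-3}+J\sum_{l\ge1}e^{-c(l-1)^d}\,\mathbf 1\{z\in E_U(lh)\cap E_{U'}(lh)\}.$$
Integrating with $f\le f_{\max}$ and applying Lemma B.2 gives
$$\mathbb E\,\Omega(x)\le Cn^{-2}+Cv(k)\sum_{l\ge1}l^de^{-c(l-1)^d}.$$
The series converges and $v(k)\ge1/n$. Inequality (5) completes the proof. ∎

### A.4 Proof of Theorem 3.5

For $x\in[0,1]^d$, let $t_j=\min\{x_j,1-x_j\}$. For $s\ge1$, put $H=sh\log n$ and
$$G_s=\Big\{x\in[0,1]^d:\ \prod_{j=1}^d\min\{t_j,H\}\ge(h\log n)^d\Big\}.$$
These sets increase with $s$, and Theorem 3.3 applies on $G_1$. We bound the risk on $G_s$ and the volume of its complement, then sum over dyadic values of $s$.

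**Risk on $G_s$.** Fix $x\in G_s$ and a direction $u$. With $a_j=\min\{t_j,H\}$, define
$$q(z)=\sum_j\frac{z_j^2}{a_j^2}+\frac{(k^2-1)\langle u,z\rangle^2}{H^2}.$$
If $q(z)\le1$, then $x+z\in[0,1]^d$ and $\|z\|_u\le H$. The determinant of $q$ is
$$\Big(1+(k^2-1)\sum_j\frac{u_j^2a_j^2}{H^2}\Big)\prod_ja_j^{-2}\le k^2\prod_ja_j^{-2}.$$
The ellipsoid $x+\{q\le1\}$ thus has volume at least $V_d(\log n)^d/n$.

Its principal axes divide it into $2^d$ orthants of equal volume. Let $\mathcal A_u$ be the event that each orthant contains a sample point, so that $\mathbb P(\mathcal A_u^c)\le Cn^{-3}$. On $\mathcal A_u$, the point $x$ is a convex combination of sample points in the ellipsoid. Writing $z_i=X_i-x$, optimality in (2) gives
$$\sum_iW_i^u(x)\|z_i\|_u^2\le H^2 .$$
On $\mathcal A_u$, this has two consequences. First, $|b_u(x)|\le H^\beta$ by (6) and Jensen's inequality. Second, by (3),
$$W_i^u(x)\le g_u(z_i),\qquad\text{where } g_u(z)=\min\Big\{1,\frac{H^2}{k^2\langle u,z\rangle^2}\Big\}.$$
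Apply (12) below to $\mathbb Eg_U(z)=\int_0^1\mathbb P\big(k|\langle U,z\rangle|<H/\sqrt y\big)\,dy$. Since $H\ge h$, we get
$$\mathbb Eg_U(z)\le C\,\frac Hh\min\Big\{1,\frac h{k\|z\|}\Big\}. \tag{9}$$
Now
$$\Omega(x)\le\mathbf 1_{\mathcal A_U^c}+\mathbf 1_{\mathcal A_{U'}^c}+\sum_{\|z_i\|\le h}g_U(z_i)g_{U'}(z_i)+\sum_{\|z_i\|>h}W_i^U(x)g_{U'}(z_i).$$
By (9) and (13), the first sum has expectation at most $C(H/h)^2v(k)$. For the second sum, integrate over $U'$ and use $\sum_iW_i^U\le1$. Its expectation is at most $CH/(hk)$.

Put $\kappa=\max\{2,2\beta\}$. Since $h^{2\beta}=\psi_n$ and $v(k)\le C\psi_n$, inequality (5) gives
$$\mathbb E(\hat\eta_{k,M}(x)-\eta(x))^2\le1/M+C\psi_n(s\log n)^\kappa\qquad(x\in G_s). \tag{10}$$

**Volume of the complement.** Let $1\le s\le1/h$, so that $H\le\log n$. A point of the cube lies outside $G_s$ exactly when $\prod_j\min\{1,t_j/H\}<s^{-d}$. In that case the set $I=\{j:t_j<H\}$ is nonempty.

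For $0<\epsilon\le1$, the set $\{y\in[0,1]^m:\prod_jy_j<\epsilon\}$ has volume $\epsilon\sum_{l<m}\log^l(1/\epsilon)/l!$. Summing over $I$,
$$\mathrm{Vol}([0,1]^d\setminus G_s)\le\sum_{I\ne\emptyset}(2H)^{|I|}s^{-d}(1+d\log s)^{|I|-1}\le C(\log n)^Chs^{1-d}. \tag{11}$$

**Summation.** Let $s_*$ be the largest power of two not exceeding $h^{-\min\{\beta,1\}}$. Then $\psi_ns_*^\kappa\asymp1$. The set $[0,1]^d\setminus G_1$ is the disjoint union of $[0,1]^d\setminus G_{s_*}$ and the sets $G_{2s}\setminus G_s$ for $s=1,2,4,\dots,s_*/2$.

On the first set, the pointwise risk is at most $6$ by (5). On the others, use (10). By (11), apart from the term $1/M$, the total contribution is at most
$$C(\log n)^C\,\psi_n\,h\max\{1,s_*^{\kappa+1-d}\}.$$
The quantity $hs_*^{\kappa+1-d}$ has order $h^{d-2\beta}$ if $\beta\ge1$, and order $h^{1+(d-3)\beta}$ if $\beta<1$. Both exponents are positive, and $h$ decreases polynomially in $n$. The contribution is therefore $o(\psi_n)$. ∎

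### A.5 Proof of Theorem 4.1

Because the weights do not depend on the labels,
$$\mathcal R_Q(\hat\eta)=\mathcal B(\eta)+\mathcal V,$$
where
$$\mathcal B(\eta)=\mathbb E\int_Q\Big(\sum_i\bar W_i(x)\eta(X_i)-\eta(x)\Big)^2dx,\qquad\mathcal V=\mathbb E\int_Q\sum_i\bar W_i(x)^2\,dx .$$

**The term $1/M$, and dimension one.** Take $\eta\equiv1$. Outside $\mathcal C_n$, the squared error is $1$. Inside, at most $M(d+1)$ weights are nonzero and they sum to one, so $\sum_i\bar W_i^2\ge1/(M(d+1))$. The risk is therefore at least $c/M$. For $d=1$ the triangulation is unique, so this bound applies with $M=1$.

It remains to prove the bound $c\psi_n$ for $d\ge2$. Put $h=\psi_n^{1/(2\beta)}$. Given the ensemble, draw a member $T$ with probabilities $(p_m)$, and set
$$L(T)=\int_Q\Big(1-\sum_iW_i^T(x)\mathbf 1_{\|X_i-x\|\le h}\Big)dx .$$
Lemma B.3 gives $\sup_\eta\mathcal B(\eta)\ge c\psi_n(\mathbb EL(T))^2$. It thus suffices to show that $\mathcal V\ge c\psi_n$ whenever $\mathbb EL(T)$ is below a fixed constant.

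**Dimension at least three.** If $\mathbb EL(T)\le\mathrm{Vol}(Q)/2$, the Cauchy–Schwarz inequality gives
$$\frac{\mathrm{Vol}(Q)}2\le\mathbb E\int_Q\sum_i\bar W_i(x)\mathbf 1_{\|X_i-x\|\le h}\,dx\le\sqrt{\mathcal V\cdot V_dnh^d}.$$
Hence $\mathcal V\ge c/(nh^d)=c\psi_n$.

**Dimension two: many good triangles.** Take $\varepsilon$ from Lemma B.4 with $\alpha=1/200$, and let $Q'=[3/8,5/8]^2$. With probability tending to one, the conclusion of that lemma holds and $Q'$ contains at least $n/32$ sample points. Call this event $\mathcal E$.

On $\mathcal E$, at least $n/96$ triangles of $T$ have a vertex in $Q'$. At least $n/200$ of them have area greater than $\varepsilon/n$. Call such a triangle *good* if its diameter is at most $2h$, and *long* otherwise.

Every point of a long triangle $S$ is at distance greater than $h$ from some vertex. On $S$, the integrand of $L(T)$ is therefore at least the smallest barycentric coordinate. Shrink $S$ by the factor $1/12$ toward a vertex in $Q'$. The result lies in $Q$, since $\sqrt2/12<1/8$. By affine invariance, the smallest barycentric coordinate of $S$ has integral $c_1\mathrm{Vol}(S)$ over this set, for an absolute constant $c_1>0$.

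Each long triangle thus contributes at least $c_1\varepsilon/n$ to $L(T)$. Put $\gamma=c_1\varepsilon/400$. On $\mathcal E\cap\{L(T)\le\gamma\}$, there are at least $n/400$ good triangles. For $n$ large enough, they all lie in $Q$.

**Dimension two: weight on circles.** Consider a good triangle. Let $\ell$ be the length of its longest side, $X_i$ the opposite vertex, and $w$ the height from $X_i$. The angle at $X_i$ is at least $\pi/3$. From $\ell w/2>\varepsilon/n$ and $w\le\ell\le2h$, we get
$$\delta:=\frac{\varepsilon}{4nh}\le\frac w4,\qquad\rho:=\frac18\sqrt{\frac\varepsilon n}\le\frac\ell8 .$$

Fix $r\in[\delta,\rho]$. The longer side at $X_i$ has length at least $\ell/2$, so $W_i^T\ge3/4$ at the point of this side at distance $r$ from $X_i$. From that point, follow the circle $\partial B(X_i,r)$ toward the other side for an arc length $\delta$.

The angle swept is $\delta/r\le1<\pi/3$, so the arc stays between the two sides. The barycentric coordinate of $X_i$ has gradient of norm $1/w$, so it stays at least $1/2$ along the arc. In particular, the arc lies in the triangle.

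Arcs with the same center that come from different triangles overlap at most in endpoints. Hence, on $\mathcal E\cap\{L(T)\le\gamma\}$,
$$\sum_i\int_{Q\cap\partial B(X_i,r)}W_i^T\ge\frac{n\delta}{800},$$
where the integrals are with respect to arc length.

**Dimension two: conclusion.** Suppose that $\mathbb EL(T)\le\gamma/4$. By Markov's inequality, the event above has probability at least $1/2$ for $n$ large enough. Averaging over $T$ and applying Cauchy–Schwarz gives, for every $r\in[\delta,\rho]$,
$$\Big(\frac{n\delta}{1600}\Big)^2\le\Big(\mathbb E\sum_i\int_{Q\cap\partial B(X_i,r)}\bar W_i\Big)^2\le2\pi rn\;\mathbb E\sum_i\int_{Q\cap\partial B(X_i,r)}\bar W_i^2 .$$
Divide by $2\pi rn$ and integrate over $r$, using polar coordinates around each $X_i$:
$$\mathcal V\ge cn\delta^2\log\frac\rho\delta\ge\frac c{nh^2}\log\frac{h\sqrt n}{2\sqrt\varepsilon}.$$
Since $nh^2=n^{\beta/(\beta+1)}(\log n)^{1/(\beta+1)}$, the right side is at least $c\psi_n$ for $n$ large enough. ∎

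**Saturation at $\beta=2$.** Take $\eta(x)=c_0(1+\|x\|^2)$ with $c_0$ small. By (1), the bias inside $\mathcal C_n$ is $c_0\sum_i\bar W_i(x)\|X_i-x\|^2$. Outside, its absolute value is at least $c_0$. Thus $\mathcal B(\eta)\ge ch^4(\mathbb EL(T))^2$, and the whole proof for $\beta=2$ applies to this single function.

## B TECHNICAL LEMMAS

### B.1 Localization of a Delaunay simplex

**Lemma B.1.** *There is an integer $J$, depending only on $d$, with the following property. For all $x$, $u$ and $r>0$, there are deterministic sets $A_1,\dots,A_J\subset x+E_u(r)$, each of volume $8^{-d}V_dr^d/k$. If each of them contains a sample point, then $x\in\mathcal C_n$, and $\|X_i-x\|_u<r$ whenever $W_i^u(x)>0$.*

*Proof.* After an affine change of variables, the norm is Euclidean, $x=0$ and $r=1$. Let $y_1,\dots,y_J$ be a $1/8$-net of the sphere of radius $1/2$, and put $A_j=B(y_j,1/8)$.

For every unit vector $\theta$, the ball $B(\theta/2,1/2)$ contains some $A_j$, and hence a sample point. This ball lies in $\{z:\langle\theta,z\rangle>0\}$. No hyperplane can therefore separate $0$ from the sample, so $0\in\mathcal C_n$.

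Let $B(o,R)$ be the circumscribed ball of a Delaunay simplex containing $0$, so that $\|o\|\le R$. If some vertex has norm at least $1$, then also $1-\|o\|\le R$. These two inequalities give $\big|\|o\|-1/2\big|+1/2\le R$. Choosing $\theta$ with $o=\|o\|\theta$, we obtain $B(\theta/2,1/2)\subset B(o,R)$. This contradicts the emptiness of $B(o,R)$. ∎

### B.2 Overlap of two random ellipsoids

**Lemma B.2.** *For $d\ge2$ and $t>0$,*
$$n\,\mathbb E\,\mathrm{Vol}\big(E_U(th)\cap E_{U'}(th)\big)\le Ct^dv(k).$$

*Proof.* For a unit vector $e$, the density of $\langle U,e\rangle$ is bounded on $[-1/2,1/2]$. Hence
$$\mathbb P(|\langle U,e\rangle|\le s)\le Cs\qquad(s>0). \tag{12}$$
Moreover, since $nh^d=k$,
$$n\int_{\|z\|\le h}\min\Big\{1,\frac h{k\|z\|}\Big\}^2dz=dV_d\,k\int_0^1\min\Big\{1,\frac1{ks}\Big\}^2s^{d-1}\,ds\le Cv(k). \tag{13}$$
By scaling, we may take $t=1$. The expected volume equals $\int\mathbb P(z\in E_U(h))^2\,dz$. By (3) and (12), this probability vanishes for $\|z\|>h$ and is at most $C\min\{1,h/(k\|z\|)\}$ otherwise. The claim follows from (13). ∎

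### B.3 Distant weights create bias

**Lemma B.3.** *With the notation of Appendix A.5, if $h\le1$, then*
$$\sup_\eta\mathcal B(\eta)\ge ch^{2\beta}\big(\mathbb EL(T)\big)^2 .$$

*Proof.* Draw $\xi$ uniformly in $[-1,1]^d$ and, independently, $\varphi$ uniformly in $[0,2\pi]$. For a small constant $c_0$, the function
$$\eta(x)=c_0h^\beta\cos(\langle\xi,x\rangle/h+\varphi)$$
satisfies Assumption 3.2. Its squared bias at $x$, averaged over $\varphi$, is
$$\frac{c_0^2h^{2\beta}}2\Big|1-\sum_j\bar W_j(x)e^{\mathrm i\langle\xi,X_j-x\rangle/h}\Big|^2 .$$
Let $\chi(z)=\prod_l\sin(z_l)/z_l$ be the characteristic function of $\xi$. By Jensen's inequality, the further average over $\xi$ is at least
$$\frac{c_0^2h^{2\beta}}2\Big(1-\sum_j\bar W_j(x)\,\chi\big((X_j-x)/h\big)\Big)^2 .$$
We have $\chi\le1$ everywhere and $\chi(z)\le1-c$ for $\|z\|\ge1$. The weights are nonnegative with sum at most one, so the expression in parentheses is at least $c\,(1-\sum_j\bar W_j(x)\mathbf 1_{\|X_j-x\|\le h})$. Integrate over $Q$, take expectations, and apply Jensen's inequality once more. ∎

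### B.4 Every planar triangulation has few small triangles

We use the theorem of Ajtai et al. (1982): there is an absolute constant $C_0$ such that any set of at most $n$ points in general position in the plane carries at most $C_0^n$ crossing-free straight-line graphs.

**Lemma B.4.** *Let $X_1,\dots,X_n$ be independent and uniform on $[0,1]^2$. For each $\alpha\in(0,1)$, there is $\varepsilon>0$, depending only on $\alpha$, such that, with probability at least $1-2^{-n}$, every triangulation has fewer than $\alpha n$ triangles of area at most $\varepsilon/n$.*

*Proof.* Call the longest side of a triangle its *base* and the opposite vertex its *apex*. The angle at the apex is at least $\pi/3$, so a point is the apex of at most six triangles of a triangulation.

Suppose that some triangulation has at least $\alpha n$ triangles of area at most $\varepsilon/n$. Color the points red or blue by fair coin flips. A triangle has a red apex and two blue base endpoints with probability $1/8$. For some coloring, at least $\alpha n/8$ of the small triangles have this pattern. Among them, we can select $m=\lceil\alpha n/48\rceil$ with distinct apexes. Let $I$ be the index set of these apexes.

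The selected bases form a crossing-free graph on $\{X_j:j\notin I\}$. Each selected triangle corresponds to a different pair consisting of an edge of this graph and one of its two sides. The apex projects onto the base, because the base is the longest side. It therefore lies in the rectangle of area $2\varepsilon/n$ erected on that side of the edge.

We now take a union bound. There are at most $2^n$ choices of $I$. Fix one and condition on $(X_j)_{j\notin I}$.

- There are at most $C_0^n$ crossing-free graphs on these points.
- Each graph has at most $3n$ edges, and hence at most $2^{6n}$ sets of edge–side pairs.
- There are $m!\le n^m$ ways to match $m$ such pairs with $I$.
- For each matching, all the points indexed by $I$ fall in their rectangles with probability at most $(2\varepsilon/n)^m$.

For $\varepsilon<1/2$, the total probability is at most $(2^7C_0)^n(2\varepsilon)^{\alpha n/48}$. This is at most $2^{-n}$ when $\varepsilon$ is small enough. ∎
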